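# Convergence of the Membership Set under Parameter Uncertainty: A Universal Feedback Input and Its Quadratic Price

Claude

*Autonomous unpublished manuscript*

Input design for set membership identification is studied for a linear regression with a bounded disturbance and an $l_2$ bounded parameter uncertainty. These are assumed to be mutually independent i.i.d. sequences with known bounds and unknown distributions, and the regressor may be chosen freely in a ball. Tightness of the bounds is not assumed. Suppose that some input, designed with full knowledge of the system, reduces the diameter of the membership set to $r$ with probability $1/2$ in $N$ samples, where $r$ is at most the uncertainty bound. For a fixed number of parameters and a fixed $\rho>0$, a single feedback input that knows only the bounds is shown to reach $(1+\rho)r$ with high probability in $N^2$ samples, up to logarithmic factors. For two or more parameters, the exponent 2 is optimal, and open-loop inputs admit no such guarantee. The same feedback input makes the diameter converge to zero whenever any input does.

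**Key Words:** Set membership identification, parameter uncertainty, input design, diameter, sample complexity.

## 1. Introduction

The membership set consists of the parameters that the data and the noise bounds cannot rule out. Its convergence under additive disturbances is classical$^{1)\sim3)}$. Kitamura and Fujisaki$^{4)}$ added an $l_2$ bounded parameter uncertainty and obtained a finite sample bound on the diameter for periodic regressors. With Bai, they later treated persistently exciting regressors$^{5)}$. The analysis of 4) assumes *tightness*: the uncertainty must come close to its bounding sphere in every direction. More recent work gives convergence rates$^{6),7)}$ and minimax lower bounds$^{8)}$ for state space models with additive disturbances. In particular, Xu and Li$^{7)}$ need tightness only at finitely many supporting half-spaces. On the design side, there are offline inputs with worst-case guarantees$^{9)}$ and adaptive inputs with optimal sample complexity for point estimation under additive noise$^{10),11)}$.

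In this paper, we ask how fast the membership set can be made to shrink when the distributions are unknown and need not be tight. Parameter uncertainty creates a difficulty that the additive models do not have. A scalar output tests the uncertainty in only one direction, so the regressor must be aimed at the places where the uncertainty approaches its bound. The best input therefore depends on an unknown multivariate distribution that is seen only through noisy projections. We compare our input, system by system, with the best input of a designer who knows everything about the system. We are not aware of an earlier guarantee of this type for the membership set.

Let there be $m$ parameters, take the uncertainty bound as the unit of length, and let that designer need $N$ samples for a diameter $r\le1$. For mutually independent i.i.d. noises and freely chosen bounded regressors, we prove the following.

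- For fixed $m$ and $\rho$, one feedback input attains $(1+\rho)r$ in $N^2$ samples, up to logarithms. If $r$ is below a constant multiple of $1/(m\ln^4(16N))$, then $m^2N^2$ samples, up to logarithms, give a diameter $O(r\ln(16N))$, with constants independent of $m$ (Theorems 1 and 2).
- Convergence is possible exactly when the disturbance bound is the essential supremum of its absolute value and the uncertainty bound is the circumradius of the support (Theorem 2).
- For $m\ge2$, the square is necessary even if the diameter may be larger by any prescribed factor (Theorem 3).
- For $m\ge2$, there is a family of systems on which feedback needs a number of samples polynomial in $m$ and $\ln(1/r)$, while open-loop inputs need order $r^{-(m-1)}$ (Theorem 4).

Several tools are borrowed. Fourier methods are established for random coefficient regression$^{12)}$ and mixtures of regressions$^{13)}$, and lists covering the heavy components of a finite mixture appear in 14). Our kernel estimate uses random Fourier features$^{15)}$. One-sided supports have been used in deconvolution to cope with zeros of a characteristic function$^{16)}$. The Lipschitz radius of Section 2 is the pseudo-distance to a measure of 17). We also use the center of gravity method$^{18),19)}$ and the hidden-arm argument for bandit lower bounds$^{20)}$.

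## 2. The Membership Set

Consider the system

$$y_i=\phi_i^T(\theta+\eta_i)+v_i,\qquad |v_i|\le\epsilon,\quad \|\eta_i\|\le\delta,\quad\|\phi_i\|\le\beta, \tag{1}$$

where $\theta\in\mathbf R^m$ is unknown, $\|\cdot\|$ is the $l_2$ norm, and $\epsilon\ge0$, $\delta>0$, $\beta>0$ are given. We scale the variables so that $\delta=\beta=1$. Diameters are thus measured in units of $\delta$, and $\epsilon$ in units of $\beta\delta$. As shown in 4), the membership set after $n$ samples is

$$\Omega^n=\bigcap_{i=1}^n\{\hat\theta:\ |y_i-\phi_i^T\hat\theta|\le\epsilon+\|\phi_i\|\}. \tag{2}$$

It contains $\theta$ and is nonincreasing in $n$. Its $l_2$ diameter is denoted by $\operatorname{dia}\Omega^n$.

**Definition 1.** A *system* consists of $\theta$ and the distributions of $\eta$ and $v$. The sequences $(\eta_i)$ and $(v_i)$ are i.i.d. and mutually independent. An *input* is a rule that chooses $\phi_i$, with $\|\phi_i\|\le1$, from the past data and independent random numbers. It is *open-loop* if it does not use the outputs.

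**Definition 2.** For a given system, $N^*(r)$ is the smallest $n$ for which some input achieves $\operatorname{Prob}\{\operatorname{dia}\Omega^n\le r\}\ge1/2$. If there is no such $n$, then $N^*(r)=\infty$.

The input in Definition 2 may use feedback and may be tailored to $\theta$, $r$ and both distributions. Since fewer than $m$ strips have an unbounded intersection, $N^*(r)\ge m$.

Changing the signs of $\phi_i$ and $y_i$ together does not alter (2). In the designs of Sections 4 and 5, each regressor $\phi$ is applied as $\sigma\phi$ with a fresh fair sign $\sigma$, and we record

$$\tilde y=\sigma y=\phi^T(\theta+\eta)+\sigma v .$$

Put $g=\epsilon-\sigma v\ge0$. For a unit vector $\phi$, define the *slack*

$$S(\phi)=1-\phi^T\eta+g\ge0 .$$

This sample imposes $\phi^T(\theta-\hat\theta)\le S(\phi)$ on every $\hat\theta$ in the membership set. The slack satisfies

$$2S(\phi)=\|\phi-\eta\|^2+(1-\|\eta\|^2)+2g, \tag{3}$$

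where all three terms are nonnegative. For $0<p<1$, define

$$s_p(\phi)=\min\{s:\operatorname{Prob}\{S(\phi)\le s\}\ge p\},\qquad w_p(\phi)=\sqrt{2s_p(\phi)} .$$

The function $S$ is 1-Lipschitz in $\phi$, and by (3) so is $\sqrt{2S}$. Hence

$$|s_p(\phi)-s_p(\psi)|\le\|\phi-\psi\|,\qquad |w_p(\phi)-w_p(\psi)|\le\|\phi-\psi\| . \tag{4}$$

We write $[b]=b/\|b\|$ for $b\ne0$, and note that $\|[b]-\phi\|\le2\|b-\phi\|$ for every unit vector $\phi$. The coordinate vectors are $e_1,\dots,e_m$. *Weights* are nonnegative numbers with sum one. The letter $C$ denotes absolute constants.

## 3. The Size of the Membership Set

Fix an integer $N\ge m$ and $0<r\le1$, and put

$$q=1/(16N),\qquad \ell=\ln(16N).$$

We first replace the best input by a deterministic polytope.

**Lemma 1.** Assume $N^*(r)\le N$. Then there are at most $2N$ unit vectors $f_i$, weights $\nu_i$, and $\tau_*\in[0,r/2]$ such that, with $s_i=s_q(f_i)$,

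$$s_i\le r,\qquad \sum_i\nu_if_i=0,\qquad\sum_i\nu_is_i=\tau_*, \tag{5}$$

and, for all $A>0$ and $B\ge0$,

$$\operatorname{dia}\{d:\ f_i^Td\le As_i+B\tau_*\ \text{for all }i\}\le(A+B)r . \tag{6}$$

*Proof:* Take an input that attains diameter at most $r$ in $N$ samples with probability at least $1/2$. A regressor $tu$, with $\|u\|=1$ and $0<t\le1$, imposes on $d=\theta-\hat\theta$ the constraints

$$\pm u^Td\le1\mp u^T\eta+(\epsilon\mp v)/t .$$

The right side is at least $S(\pm u)$ evaluated at $\sigma=\pm1$. Given the past, it is therefore smaller than $s_q(\pm u)$ with probability at most $2q$. With probability at least $1-4Nq=3/4$, this happens for none of the constraints.

Choose an outcome on which it never happens and $\operatorname{dia}\Omega^N\le r$. Let the $f_i$ be the vectors $\pm u$ used on that outcome. Then $P=\{d:f_i^Td\le s_i\text{ for all }i\}$ is contained in $\theta-\Omega^N$, so $\operatorname{dia}P\le r$. Since $0\in P$, constraints with $s_i>r$ are strict on $P$. By convexity, deleting them does not change $P$.

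Let $\tau_*\le r/2$ be the inradius of $P$, that is, the largest $\tau$ for which some $d_*$ satisfies $f_i^Td_*+\tau\le s_i$ for all $i$. Linear programming duality gives the weights in (5). Finally, every $d$ in the set (6) satisfies $d+Bd_*\in(A+B)P$. $\square$

The next two lemmas use the curvature of the $l_2$ ball. The first turns a nearly balanced family of directions into a constraint with any desired normal.

**Lemma 2.** Let $0<R\le1/4$. Let unit vectors $\psi_k$ and weights $\mu_k$ satisfy

$$\|\bar\psi\|\le R,\qquad\sum_k\mu_ks_p(\psi_k)\le R^2,\qquad\text{where }\bar\psi=\sum_k\mu_k\psi_k .$$

For a unit vector $u$, put $b_k=\psi_k-\bar\psi+Ru$. If $[b_k]^Td\le s_p([b_k])+R^2$ for all $k$, then $u^Td\le30R$.

*Proof:* We have $1/2\le\|b_k\|\le3/2$ and $\|[b_k]-\psi_k\|\le4R$. By (4), $s_p([b_k])\le2s_p(\psi_k)+16R^2$. Thus

$$Ru^Td=\sum_k\mu_k\|b_k\|\,[b_k]^Td\le\tfrac32(2+16+1)R^2\le30R^2.\qquad\square$$

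The second shows how to reject a wrong parameter $c$, using only a rough location $z$ of a place where $\theta+\eta$ approaches the boundary.

**Lemma 3.** Let $\|f\|=1$, $w_q(f)\le w\le1$, $\kappa\ge1$ and $\|z-\theta-f\|\le\kappa w$. Suppose that $d=\theta-c$ satisfies

$$\tfrac12\|d\|^2+2f^Td-8\kappa^2w^2\ge4t \tag{7}$$

for some $0<t\le1$. Then $z\neq c$, and $\psi=[z-c]$ satisfies $s_q(\psi)\le\psi^Td-t$.

*Proof:* Put $b=z-c$ and $x=\eta+d$. The event $2S(f)\le w^2$ has probability at least $q$. On it, (3) gives

$$\|\eta-f\|\le w,\qquad g\le w^2/2,\qquad\|\eta\|^2\ge1+2g-w^2\ge(1+g)^2-2w^2 .$$

Also $\|x-b\|\le2\kappa w$ and $2\eta^Td\ge2f^Td-\|d\|^2/2-2w^2$. Therefore

$$2b^Tx-\|b\|^2=\|x\|^2-\|x-b\|^2\ge(1+g)^2+4t\ge(1+g+t)^2 .$$

In particular, $b\ne0$ and $\psi^Tx>0$. The left side is at most $(\psi^Tx)^2$, so $\psi^Tx\ge1+g+t$. This says that $S(\psi)\le\psi^Td-t$ on an event of probability at least $q$. $\square$

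## 4. A Universal Input

Fix $0<\alpha\le1/2$ and put

$$L=\ln\frac{16N(1+\epsilon)}{r\alpha}.$$

The input is assembled from two experiments. The first measures a quantile in a given direction.

**Definition 3.** Let $M$ be an a priori bound on the number of probes, and let $n_0=\lceil12q^{-1}\ln(6M/\alpha)\rceil$. To *probe* a unit vector $\psi$ is to apply it $n_0$ times. The result $h(\psi)$ is the $\lceil n_0q/2\rceil$-th largest observed value of $\tilde y-1-\epsilon$.

**Lemma 4.** With probability at least $1-\alpha/2$, all of at most $M$ adaptively chosen probes satisfy

$$s_{q/4}(\psi)\le\psi^T\theta-h(\psi)\le s_q(\psi), \tag{8}$$

and every $\hat\theta$ remaining in the membership set after a probe satisfies

$$\psi^T(\theta-\hat\theta)\le s_{q/4}(\psi). \tag{9}$$

*Proof:* Since $\tilde y-1-\epsilon=\psi^T\theta-S(\psi)$, a probe can fail only in three ways: fewer than $n_0q/2$ slacks are at most $s_q$; at least $n_0q/2$ slacks are below $s_{q/4}$; or no slack is at most $s_{q/4}$. Given the past, Chernoff's inequality bounds each probability by $e^{-n_0q/12}$. A union bound completes the proof. $\square$

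The second experiment locates the places where the slack is often small. For $\gamma\in[1/\ell,1]$, put

$$\kappa=\frac{11}{\sqrt\gamma},\qquad\tau_0=\frac{10^{-10}r^2}{m\kappa^2}.$$

A *scale* is a number $w=2^j\sqrt{\tau_0}$, $j=0,1,\dots$, with $w^2\le10r$. There are $J\le CL$ scales. This experiment requires

$$r\le10^{-8}/(m\ell^4), \tag{10}$$

which implies $\kappa\sqrt r\le1/4000$ and $w^2\le1/(16m\ell^4)$ for every scale.

**Lemma 5.** Assume (10). Let $w$ be a scale, and let $Q$ be a known cube of side $4+2\epsilon$ containing the unit ball about $\theta$. There is an experiment that uses at most $CmN^{2+\gamma}L$ samples and returns a list of at most $CN^{1+\gamma/2}$ points. With probability at least $1/(8\ell)$, for every unit vector $f$ with $w_q(f)\le w$, the list contains a point $z$ with $\|z-\theta-f\|\le\kappa w$.

*Proof:* Put $\zeta=q^{1+\gamma/2}/(4e^2)$ and $D=5w/\sqrt\gamma$, and note that $e^{-3\ell}\le\zeta/2$. Let $G$ be a $w$-net of $Q$ with $\ln|G|\le CmL$.

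Draw one frequency $\lambda$ from the centered Cauchy distribution with scale parameter $2/w^2$. Then repeat the following $\lceil16\zeta^{-2}\ln(8|G|)\rceil$ times. Draw a centered Gaussian vector $\omega$ with covariance $\gamma\ell(4w^2)^{-1}I$. If $\|\omega\|\le|\lambda|$, apply $\phi=\omega/\lambda$ and record

$$\exp\{\mathrm i(\lambda\tilde y-\omega^Tx)\},\qquad x\in G .$$

Otherwise record zero. Let $\hat k(x)$ be the modulus of the average record. Return a maximal subset of $\{x\in G:\hat k(x)\ge3\zeta\}$ whose pairwise distances exceed $2D$. If it has more than $1/\zeta$ points, return the empty list instead.

We may assume that some $f$ has $w_q(f)\le w$. Put $p=\operatorname{Prob}\{g\le w^2/2\}$. By (3) and independence, every such $f$ satisfies

$$p\cdot\operatorname{Prob}\{\|\eta-f\|\le w\}\ge q . \tag{11}$$

We first show that the unknown disturbance often preserves the frequency $\lambda$. Since $g\ge0$, the entire function $F(\xi)=\mathrm E\,e^{-\xi g}$ is bounded by one in the right half-plane, and $F(2/w^2)\ge p/e$. Jensen's inequality for bounded analytic functions$^{21)}$ states that

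$$\ln|F(\xi)|\le\int_{\mathbf R}\ln|F(\mathrm i\lambda)|\,\frac{\xi\,d\lambda}{\pi(\xi^2+\lambda^2)},\qquad\xi>0 .$$

Thus the nonnegative random variable $-\ln|F(\mathrm i\lambda)|$ has mean at most $1+\ln(1/p)\le1+\ell$. By Markov's inequality, $|F(\mathrm i\lambda)|\ge p/e^2$ with probability at least $1/(\ell+2)\ge1/(2\ell)$. For $\Lambda=2\ell\sqrt m/w$, we also have

$$\operatorname{Prob}\{|\lambda|<\Lambda\}\le\Lambda w^2/\pi\le1/(4\ell).$$

With probability at least $1/(4\ell)$, therefore, both $|F(\mathrm i\lambda)|\ge p/e^2$ and $|\lambda|\ge\Lambda$. Fix such a $\lambda$.

Since $4\sqrt{m\ell}\ge\sqrt m+\sqrt{6\ell}$, Gaussian concentration gives $\operatorname{Prob}\{\|\omega\|>\Lambda\}\le e^{-3\ell}\le\zeta/2$. The modulus of the expected record is hence within $\zeta/2$ of $|F(\mathrm i\lambda)|k(x)$, where

$$k(x)=\mathrm E\exp\left(-\frac{\gamma\ell\,\|\theta+\eta-x\|^2}{8w^2}\right).$$

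By Hoeffding's inequality, with probability at least $1/2$,

$$\big|\hat k(x)-|F(\mathrm i\lambda)|k(x)\big|\le\zeta\quad\text{for all }x\in G .$$

Suppose this holds. If $\hat k(x)\ge3\zeta$, then $k(x)\ge2\zeta$, and so

$$\operatorname{Prob}\{\|\theta+\eta-x\|\le D\}\ge2\zeta-e^{-3\ell}\ge\zeta .$$

The balls of radius $D$ about the selected points are disjoint. Hence there are at most $1/\zeta$ of them, and the list is not discarded.

Finally, let $w_q(f)\le w$ and take $x\in G$ within $w$ of $\theta+f$. By (11),

$$|F(\mathrm i\lambda)|k(x)\ge e^{-2}q\,e^{-\gamma\ell/2}=4\zeta .$$

Thus $\hat k(x)\ge3\zeta$, and some listed point is within $2D+w\le\kappa w$ of $\theta+f$. $\square$

We can now state the main result.

**Theorem 1.** Let $m\ge1$, $\epsilon\ge0$, $N\ge m$, $0<r\le1$ and $0<\alpha\le1/2$. The inputs below depend only on these numbers and on $\gamma$ or $\rho$. For every system of Definition 1 with $N^*(r)\le N$, each diameter bound holds with probability at least $1-\alpha$.

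(i) If (10) holds and $\gamma\in[1/\ell,1]$, there is an input of length $n$ with

$$n\le Cm^2N^{2+\gamma}L^5,\qquad\operatorname{dia}\Omega^n\le Cr/\gamma .$$

(ii) For every $0<\rho\le1$, whether or not (10) holds, there is an input of length $n$ with

$$n\le(Cm\ell/\rho)^{Cm}N^2L^5,\qquad\operatorname{dia}\Omega^n\le(1+\rho)r .$$

*Proof of (i):* The input has three stages. Choices that are not unique are made by a fixed measurable rule.

**Stage 1 (listing).** Apply $e_1,\dots,e_m$ once each. This determines every coordinate of $\theta$ within $1+\epsilon$, and so gives a cube $Q$ as in Lemma 5. At each scale, run the experiment of Lemma 5 independently $\lceil8\ell\ln(2J/\alpha)\rceil$ times. Let $Z$ be the union of the lists.

**Stage 2 (centering).** Choose $\bar k\le CmL$ so that $(1-1/e)^{\bar k}\operatorname{vol}Q$ is less than the volume of a ball of radius $\tau_0$. Set $Q_1=Q$. For $k=1,\dots,\bar k$, let $c_k$ be the centroid of $Q_k$ and probe all directions in

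$$\Psi_k=\{[z-c_k]:z\in Z,\ z\ne c_k\}.$$

Take $\psi\in\Psi_k$ maximizing $h(\psi)-\psi^Tc_k$, and set $Q_{k+1}=Q_k\cap\{x:\psi^T(x-c_k)\ge0\}$. If $\Psi_k$ is empty, set $Q_{k+1}=Q_k$. Let $\Omega'$ be the membership set at the end of this stage.

**Stage 3 (trimming).** For each $k$ and each scale $w$, put $R=250\kappa w\le1/4$. Look for weights $\mu_\psi$ on $\Psi_k$ such that, with $\bar\psi=\sum_\psi\mu_\psi\psi$,

$$\|\bar\psi\|\le R/2,\qquad\sum_\psi\mu_\psi(\psi^Tc_k-h(\psi))\le R^2/2 . \tag{12}$$

If there are none, skip this pair $(k,w)$. Otherwise choose them with at most $m+2$ nonzero terms, by Carathéodory's theorem. Next look for unit vectors $u_1,\dots,u_{2N}$ such that

$$\operatorname{dia}\{\hat\theta\in\Omega':u_j^T(c_k-\hat\theta)\le31R\text{ for all }j\}\le10^7\kappa^2r . \tag{13}$$

Probe $[\psi-\bar\psi+Ru]$ for every $\psi$ with $\mu_\psi>0$ and every $u$ among $\pm e_1,\dots,\pm e_m$ and, if they exist, $u_1,\dots,u_{2N}$.

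**Number of samples.** Stage 1 uses at most $CmN^{2+\gamma}L^4$ samples, and $|Z|\le CN^{1+\gamma/2}L^3$. Stage 2 uses at most $CmN^{1+\gamma/2}L^4$ probes, and Stage 3 at most $Cm^2NL^2$. Each probe takes $n_0\le CNL$ samples. This gives the stated length.

**Analysis of Stage 1.** With probability at least $1-\alpha$, the conclusion of Lemma 5 holds in some run at every scale, and all probes satisfy (8) and (9). We work on this event.

Take $f_i,s_i,\nu_i,\tau_*$ from Lemma 1 and put $\tau=\max(\tau_*,\tau_0)\le r/2$. Let $w_i$ be the smallest scale with $w_i^2\ge2s_i+\tau$. It exists because $4(2s_i+\tau)\le10r$, and

$$\tau\le w_i^2\le8s_i+4\tau,\qquad\sum_i\nu_iw_i^2\le12\tau . \tag{14}$$

There are points $z_i\in Z$ with $\|z_i-\theta-f_i\|\le\kappa w_i$.

**Analysis of Stage 2.** We claim that some centroid satisfies

$$\|c_k-\theta\|\le15\kappa\sqrt\tau . \tag{15}$$

Suppose not, and fix $k$. Average the left side of (7), with $(f,w,c)=(f_i,w_i,c_k)$, using the weights $\nu_i$. By (5) and (14), the average is at least $(112.5-96)\kappa^2\tau\ge4\tau_0$. So (7) holds for some $i$ with $t=\tau_0$.

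Lemma 3 and (8) now give a direction in $\Psi_k$ with $h(\psi)-\psi^Tc_k\ge\tau_0$. Since $h(\psi)\le\psi^T\theta$ for every probe, the maximizing direction satisfies $\psi^T(\theta-c_k)\ge\tau_0$. Thus every cut retains the ball of radius $\tau_0$ about $\theta$. However, by Grünbaum's theorem$^{18)}$, a cut through the centroid of a convex body retains at most the fraction $1-1/e$ of its volume. This contradicts the choice of $\bar k$.

Fix $k$ satisfying (15). Then

$$\|z_i-c_k-f_i\|\le16\kappa w_i<1 . \tag{16}$$

By (4), the directions $\psi_i=[z_i-c_k]\in\Psi_k$ satisfy

$$\|\psi_i-f_i\|\le32\kappa w_i,\qquad s_q(\psi_i)\le(33\kappa w_i)^2/2 . \tag{17}$$

**Analysis of Stage 3.** Consider this $k$ and a scale for which $250\kappa\sqrt\tau\le R\le500\kappa\sqrt\tau$. By (5), (14), (15) and (17),

$$\|c_k-\theta\|\le\frac R2,\qquad\Big\|\sum_i\nu_i\psi_i\Big\|\le32\kappa\sqrt{12\tau}\le\frac R2,\qquad\sum_i\nu_is_q(\psi_i)\le\frac{R^2}4 .$$

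With the upper bound in (8), this shows that the weights $\nu_i$ satisfy (12). Hence the pair is not skipped. For the weights actually chosen, the lower bound in (8) gives

$$\sum_\psi\mu_\psi s_{q/4}(\psi)\le R^2/2+\bar\psi^T(\theta-c_k)\le R^2 .$$

By (9) and Lemma 2, every $\hat\theta$ in the final membership set satisfies

$$u^T(\theta-\hat\theta)\le30R \tag{18}$$

for every $u$ used with this pair.

If $\tau=\tau_0$, then (18) for $u=\pm e_j$ gives $\operatorname{dia}\Omega^n\le60R\sqrt m\le r$.

If $\tau=\tau_*$, we show that vectors satisfying (13) exist. Take $u_i=[f_i-\psi_i]$, with an arbitrary choice when $f_i=\psi_i$, and repeat vectors to make $2N$ of them. For $\hat\theta$ in the set in (13), the error $d=\theta-\hat\theta$ satisfies $u_i^Td\le32R\le16000\kappa w_i$. By (9), (17) and (14),

$$f_i^Td=\psi_i^Td+\|f_i-\psi_i\|\,u_i^Td\le6\cdot10^5\kappa^2w_i^2\le6\cdot10^5\kappa^2(8s_i+4\tau_*).$$

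Now (6) yields (13). Condition (13) involves only observed quantities, so Stage 3 finds some vectors that satisfy it. By (18), the final membership set lies in the corresponding set in (13). Its diameter is thus at most $10^7\kappa^2r\le Cr/\gamma$.

*Proof of (ii):* Suppose first that (10) holds. Run the three stages with $\gamma=1/\ell$, so that $N^\gamma\le e$, and put $a=\rho/108$. Then add a fourth stage. For each scale $w$, fix a cubic lattice whose cells have diameter $aw$. For each $k$ and each $z\in Z$, probe $[b]$ for all nonzero lattice points $b$ within $17\kappa w$ of $z-c_k$. A comparison of volumes shows that there are at most $(C\kappa/\rho)^m$ such points for each triple $(w,k,z)$. With $M$ enlarged accordingly, the length is as stated.

If $\tau=\tau_0$, the diameter is already at most $r$. Let $\tau=\tau_*$. By (16), all vertices $b$ of a cell at scale $w_i$ that contains $f_i$ have been probed. For $d\in\theta-\Omega^n$, (9) and (4) give

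$$b^Td\le(1+aw_i)\frac{(\sqrt{2s_i}+2aw_i)^2}2\le s_i+9aw_i^2\le(1+72a)s_i+36a\tau_* .$$

Since $f_i$ is a convex combination of these vertices, $f_i^Td$ obeys the same bound. By (6), $\operatorname{dia}\Omega^n\le(1+108a)r=(1+\rho)r$.

Suppose next that (10) fails. Put $R=r/60$ and $t=\rho R^2/8$, and simply probe a $t$-net of the unit sphere. There is such a net with at most $(3/t)^m\le(Cm^2\ell^8/\rho)^m$ points, so the length is again as stated. By (9) and (4), every $d\in\theta-\Omega^n$ and every unit vector $\phi$ satisfy

$$\phi^Td\le s_q(\phi)+t(1+\|d\|).$$

By (4) and (5), $s_q\le3$ on the sphere. Taking $\phi=[d]$ gives $\|d\|\le7$, and hence $\phi^Td\le s_q(\phi)+\rho R^2$ for all unit $\phi$.

If $\tau_*\ge R^2$, then (6) gives $\operatorname{dia}\Omega^n\le(1+\rho)r$. If $\tau_*<R^2$, apply Lemma 2 to the $f_i$ and $\nu_i$ for every $u$. It gives $\|d\|\le30R=r/2$, so $\operatorname{dia}\Omega^n\le r$. $\square$

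With $\gamma=1/\ell$, part (i) gives the diameter $Cr\ln(16N)$ after $Cm^2N^2L^5$ samples. The membership set always contains $\theta$, even when a randomized step fails.

Theorem 1 also applies to FIR regressors $\phi_i=(u_i,\dots,u_{i-m+1})^T$, at the cost of a factor $2m$ in length. Each required regressor is entered as a block of $m$ input values, and consecutive blocks are separated by $m-1$ zeros.

## 5. Convergence Property of the Membership Set

We now remove the need to specify $N$, $r$ and $\alpha$, and determine when convergence is possible.

**Theorem 2.** Fix $m$, $\epsilon$ and $0<\rho\le1$. There is one input, depending only on these numbers, such that the following hold for every system of Definition 1.

(i) For all $0<r\le1$ with $N^*(r)<\infty$ and all $0<\alpha\le1/2$,

$$\operatorname{Prob}\{\operatorname{dia}\Omega^n\le(1+\rho)r\}\ge1-\alpha$$

whenever

$$n\ge C'N^*(r)^2\left(\ln\frac{16N^*(r)(1+\epsilon)}{r\alpha}\right)^{C'},$$

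where $C'$ depends only on $m$ and $\rho$.

(ii) The following are equivalent.

(a) Under this input, $\operatorname{dia}\Omega^n\to0$ with probability one.

(b) Under some input, $\operatorname{dia}\Omega^n\to0$ with positive probability.

(c) $\operatorname{ess\,sup}|v|=\epsilon$, and the support of $\eta$ lies in no ball of radius less than one.

*Proof:* For integers $i,j,k\ge0$, take the experiment of Theorem 1(ii) with accuracy $\rho/3$ and with

$$N=2^im,\qquad r=(1+\rho/3)^{-j},\qquad\alpha=2^{-k-1}.$$

Number these experiments so that $(i,j,k)$ has an index $I\le(i+j+k+1)^3$. In round $t=0,1,\dots$, give experiment $I$ its next $\lfloor2^t/I^2\rfloor$ samples. Each experiment uses only its own data, and applies the zero regressor once it has finished. An experiment of length $T$ then finishes within $8I^2T$ samples in total. Rounding $N^*(r)$ and $r$ up and $\alpha$ down to these grids proves (i), since $(1+\rho/3)^2\le1+\rho$.

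Clearly (a) implies (b). If $|v|\le\epsilon-t$ almost surely for some $t>0$, the ball of radius $t$ about $\theta$ remains in $\Omega^n$ under every input. If $\|\eta-x\|\le1-t$ almost surely, so does the ball of radius $t$ about $\theta+x$. Thus (b) implies (c).

Assume (c). The unit ball is then a smallest ball containing the support of $\eta$. Hence $0$ is a convex combination of finitely many support points $\psi_k$ on the unit sphere. Otherwise, moving the center slightly in a separating direction would reduce the radius.

Put $R=r/(60\sqrt m)$. By independence, $\operatorname{Prob}\{S(\psi_k)\le R^2\}>0$, so there is $p>0$ with $s_p(\psi_k)\le R^2$ for all $k$. Apply each direction $\psi=[\psi_k\pm Re_j]$ sufficiently often. With probability at least $1/2$, every one of them produces a slack at most $s_p(\psi)$. Lemma 2 then bounds the diameter by $60R\sqrt m=r$. Thus $N^*(r)<\infty$ for all $0<r\le1$. Part (i) and the monotonicity of $\Omega^n$ give (a). $\square$

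Condition (c) is much weaker than the tightness in 4). Two antipodal points of contact with the sphere are enough, and the disturbance needs to approach only one of its two bounds.

The next theorem shows that the square is necessary. Its proof is in Appendix A.

**Theorem 3.** Let $m\ge2$, $\epsilon\ge0$, $N\ge16m^2$ and $K\ge1$. There are $r\in(0,1]$ with $\ln(1/r)\le C\ln(NK)$ and a finite family of systems, each with $N^*(r)\le N$, having the following property. For every input and every $n\le N^2/1600$, some system in the family satisfies

$$\operatorname{Prob}\{\operatorname{dia}\Omega^n\ge Kr\}\ge3/4 .$$

Thus the exponent 2 in Theorems 1(ii) and 2(i) cannot be lowered, even if the diameter is allowed to exceed $r$ by a fixed power of $N$.

## 6. Example

Let $m\ge2$ and consider a parameter that switches between two modes. Take $\theta=0$, $\eta=\pm a$ and $v=\pm\epsilon$ with independent fair signs, where the unit vector $a$ is unknown.

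**Theorem 4.** For every $a$ and every $r>0$, this system has $N^*(r)\le32m$. On the other hand, for every open-loop input and every $n\ge1$, there is an $a$ for which

$$\operatorname{Prob}\{\operatorname{dia}\Omega^n\ge(4n)^{-1/(m-1)}\}\ge3/4 .$$

*Proof:* Complete $a$ to an orthonormal basis $a,u_1,\dots,u_{m-1}$, and let $0<\vartheta<\pi/2$. Apply each regressor $a\cos\vartheta\pm u_j\sin\vartheta$ until both outputs $\pm(\cos\vartheta+\epsilon)$ have appeared. The expected total time is at most $16m$, so $32m$ samples suffice with probability at least $1/2$. Every remaining $\hat\theta$ satisfies

$$|a^T\hat\theta|\cos\vartheta+|u_j^T\hat\theta|\sin\vartheta\le1-\cos\vartheta\quad\text{for all }j .$$

The diameter of this set tends to zero with $\vartheta$, which proves the first claim.

For the second, put $\sin\vartheta=(4n)^{-1/(m-1)}$ and draw $a$ uniformly from the sphere. The substitution $\sin t=\sin\vartheta\sin t'$ shows that

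$$\int_0^\vartheta\sin^{m-2}t\,dt\le\sin^{m-1}\vartheta\int_0^{\pi/2}\sin^{m-2}t'\,dt' .$$

Hence a fixed nonzero regressor makes an angle less than $\vartheta$ with the line $\mathbf Ra$ with probability at most $1/(4n)$. Open-loop regressors are independent of $a$. So for some $a$, with probability at least $3/4$, all these angles $\vartheta_i\in[0,\pi/2]$ are at least $\vartheta$.

On that event, every $\hat\theta\perp a$ with $\|\hat\theta\|\le\tan(\vartheta/2)$ belongs to $\Omega^n$, because

$$|\phi_i^T(\eta_i-\hat\theta)|\le\|\phi_i\|\big(\cos\vartheta_i+\tan(\vartheta_i/2)\sin\vartheta_i\big)=\|\phi_i\| .$$

The diameter is therefore at least $2\tan(\vartheta/2)\ge\sin\vartheta$. $\square$

An open-loop input that reaches a diameter below $r$ with probability $1/2$ for all $a$ thus needs at least $r^{-(m-1)}/4$ samples. For comparison, apply Theorem 1(i) with $N=32m$, $\gamma=1/\ell$ and the target $r/(Cm\ell^4)$. For every $a$ and $0<r\le1$, this feedback input reaches the diameter $r$ with probability at least $1-\alpha$ in

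$$Cm^4\ln^5\frac{m(1+\epsilon)}{r\alpha}$$

samples.

## 7. Concluding Remarks

For mutually independent i.i.d. disturbance and $l_2$ bounded parameter uncertainty, we have determined the cost of designing the input without knowing their distributions. For every fixed $m\ge2$ and diameters up to the uncertainty bound, the number of samples is at most squared, up to logarithms and a factor $1+\rho$ in the diameter. For some systems it must be squared. The same input gives convergence under a condition that is both necessary and sufficient.

These results concern the number of samples. The construction uses exhaustive searches whose computational cost is not polynomial in $m$, and its constants have not been optimized. It remains open whether the factor $1+\rho$ can be attained with a sample count polynomial in both $m$ and $N$.

## Appendix A. Proof of Theorem 3

We hide one useful piece of the distribution among many nearly identical ones. Put

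$$H=\lfloor N/16\rfloor\ge\frac N{20},\qquad w=\frac1{32mH^2K},\qquad\Delta=\frac w{4H^2\sqrt m},\qquad r=4\sqrt m\,w^2 .$$

Then $\Delta/2=Kr\ge w^2$ and $\ln(1/r)\le C\ln(NK)$. Let $a=-(1,\dots,1)^T/\sqrt m$ and $b=(e_1-e_2)/\sqrt2$. For $k=1,\dots,H$, define

$$\vartheta_k=\frac k{2H\sqrt m},\qquad a_k=a\cos\vartheta_k+b\sin\vartheta_k,\qquad b_k=-a\sin\vartheta_k+b\cos\vartheta_k .$$

Every coordinate of $a_k$ is at most $-1/(2\sqrt m)$.

In all systems below, $\theta=0$ and $v=\pm\epsilon$ with a fair sign. In the system $\Sigma_0$, the uncertainty equals each $e_j$ with probability $1/(2m)$. For each $k$, with probability $1/(2H)$, it is uniform on the segment

$$\{(1-\Delta)a_k+tb_k:\ |t|\le w\}.$$

The system $\Sigma_k$ is obtained by replacing $1-\Delta$ with $1-w^2$ in the $k$-th segment only. All these points lie in the unit ball. The family in the theorem is $\Sigma_1,\dots,\Sigma_H$.

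*An informed input for $\Sigma_k$.* Apply each $e_j$ until the output $1+\epsilon$ appears. Then apply $a_k$ until an output of at least $1-w^2+\epsilon$ appears. The expected time is at most $4m^2+4H\le N/2$. Afterwards, every $d\in\theta-\Omega^n$ satisfies $d_j\le0$ for all $j$ and $a_k^Td\le w^2$. Hence $\|d\|\le\sum_j|d_j|\le2\sqrt m\,w^2$. By Markov's inequality, $N^*(r)\le N$.

*The membership set for $\Sigma_0$.* All points of the segments have norm at most $1-\Delta/2$. Also $\|e_j+\Delta a/2\|\le1$ for all $j$. Thus the whole support lies within distance one of $-\Delta a/2$, and this point is never excluded. Under $\Sigma_0$, every input therefore gives $\operatorname{dia}\Omega^n\ge\Delta/2=Kr$.

*Comparison of the systems.* Let $t_k(\phi)$ be the total variation distance between the output distributions of $\Sigma_0$ and $\Sigma_k$ for the regressor $\phi$. It is zero if $\phi$ is orthogonal to $a$ and $b$. Otherwise, let $\vartheta$ be the polar angle of the projection of $\phi$ on their plane. Comparing two shifted uniform distributions gives

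$$t_k(\phi)\le\frac1{2H}\min\left\{1,\ \frac\Delta{2w|\sin(\vartheta-\vartheta_k)|}\right\}.$$

The angles $\vartheta_k$ are spaced $1/(2H\sqrt m)$ apart. So for all but at most one $k$, we have $|\sin(\vartheta-\vartheta_k)|\ge1/(2\pi H\sqrt m)$, and the minimum is at most $\pi/(4H)$. Consequently $\sum_kt_k(\phi)\le1/H$ for every $\phi$.

Fix an input. Couple $\Sigma_0$ and $\Sigma_k$ with the same random numbers for the input, coupling the outputs maximally at each step until they first differ. The total variation distance between the two data records of length $n$ is then at most

$$\mathrm E_{\Sigma_0}\sum_{i=1}^nt_k(\phi_i).$$

These bounds sum over $k$ to at most $n/H$. For some $k$, the distance is therefore at most $n/H^2\le1/4$. The event $\operatorname{dia}\Omega^n\ge Kr$ is determined by the data and has probability one under $\Sigma_0$. Hence it has probability at least $3/4$ under this $\Sigma_k$. $\square$
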